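# Linear Codes are Optimal for Unicast Index Coding with Four Receivers and Any Number of Binary Messages, but Not Always with Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ong (ISIT 2014) proved that linear codes are optimal for zero-error unicast index coding with up to five receivers when each receiver requests one bit. We ask how many receivers can be allowed when each may request any number of bits and know an arbitrary subset of the other bits. The answer is four. For every unicast instance with up to four receivers, we give the optimal codelength by an explicit formula and attain it with a binary linear code. For five receivers, we construct a unicast instance with 8096 binary messages that has a nonlinear code of 3022 bits, whereas every linear code needs at least 3023. We also determine the asymptotic broadcast rate of every four-receiver instance, with overlapping requests allowed. This extends the three-receiver solution of Unal and Wagner. No computer search is used.

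## I. Introduction

Ong [1] showed that linear index codes are optimal for all side-information graphs with at most five vertices. A receiver with several requests enters such a graph as several vertices. This splitting preserves the index codes, but it changes the number of receivers, so the theorem in [1] covers instances with five *messages*. We keep the original model of [1], bound only the number of *receivers*, and find exactly how far linear codes remain optimal.

### A. Index Coding

An instance $I$ has a finite set $\mathcal X$ of binary messages and receivers $1,\dots,n$. Receiver $j$ knows $\mathcal K_j\subseteq\mathcal X$ and wants $\mathcal W_j\subseteq\mathcal X\setminus\mathcal K_j$. Every message is wanted by some receiver. We write
$$\mathcal U_j=\mathcal X\setminus(\mathcal K_j\cup\mathcal W_j),\qquad T(x)=\{j:x\in\mathcal U_j\},$$
and call $T(x)$ the *type* of $x$. It is the set of receivers at which $x$ interferes.

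An index code of length $\ell$ maps the messages to $\ell$ bits, from which each receiver $j$, using $\mathcal K_j$, recovers $\mathcal W_j$ without error. The least possible length is $\ell^*(I)$. Let $tI$ be obtained by replacing each message with $t$ independent bits that are wanted and known by the same receivers. The *broadcast rate* is $\beta(I)=\inf_t\ell^*(tI)/t$.

### B. Unicast Instances and Their Graphs

An instance is *unicast* if the sets $\mathcal W_j$ are disjoint. Its side-information graph has vertex set $\mathcal X$, with an arc $x\to y$ when the receiver that wants $x$ knows $y$. Let $\mathsf{MAIS}(I)$ be the largest order of an acyclic induced subgraph. Let $\mathsf{minrank}(I)$ be the minrank of the graph over $\mathbb F_2$, which is the least length of a binary linear code. Then [2]
$$\mathsf{MAIS}(I)\le \ell^*(I)\le\mathsf{minrank}(I).$$

With four receivers the graph can be arbitrarily large. Its messages fall into up to 32 classes according to who wants and who knows them. With five receivers there are up to 80 classes.

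### C. Existing Results

Besides [1], Ong [3] treated graphs with up to five vertices over larger alphabets. Arbabjolfaei et al. [4] found the capacity region for five receivers with one long message each. There, a receiver knows either all or none of another receiver's request, so only five of the 80 classes occur. Yu and Neely [5] solved the unicast instances whose bipartite representation is planar.

The closest result for arbitrary side information is due to Unal and Wagner [6]. They found the optimal asymptotic rate of every instance with at most three receivers, with overlapping requests allowed. We know of no earlier solution for four receivers.

Lubetzky and Stav [7] showed that nonlinear codes can be much shorter than binary linear codes when there are many receivers. We use their idea of encoding bits by a linear code over a different field.

We also use the polymatroid lower bound [4], [8], the subspace-alignment view of linear codes [9], the fractional local-colouring scheme [10], and the classification of quadruples of subspaces [11], [12]. Subspace decompositions have been applied to other coding problems by Yao and Jafar [13] for three subspaces, and by Sun [14] for four.

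### D. Our Contributions

**Theorem 1.** *Consider unicast instances with any number of binary messages.*

*(a) If $I$ has at most four receivers, then $\ell^*(I)=\mathsf{minrank}(I)$.*

*(b) There is an instance $I$ with five receivers and 8096 messages such that $\ell^*(I)\le 3022<\mathsf{minrank}(I)$.*

Part (a) comes with a formula. We may assume that there are exactly four receivers, by adding receivers that want and know nothing. Consider two *reductions* of a unicast instance:

- Delete a message that no receiver knows.
- Delete two messages, one wanted by $i$ and known only by $j$, the other wanted by $j$ and known only by $i$.

An instance is *reduced* if neither applies. Suppose that $r$ reductions take $I$ to a reduced instance $I_0$. In $I_0$, define

- $w_i$: the number of messages wanted by $i$;
- $p_i$: the number of messages in $\mathcal U_i$ that are known by exactly one receiver;
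- $k_j$: the number of messages known by $j$ and by no other receiver;
- $c_{ji}$: the number of messages of type $\{i\}$ wanted by $j$.

Put
$$B(I)=r+\max\left\{\mathsf{MAIS}(I_0),\ \max_{j,S}\frac{\sum_{i\in S}(w_i+p_i+c_{ji})-k_j}{|S|}\right\},\tag{1}$$
where $j$ is a receiver and $S$ is a set of two or three other receivers.

**Theorem 2.** *Every unicast instance $I$ with four receivers satisfies*
$$\ell^*(I)=\mathsf{minrank}(I)=\lceil B(I)\rceil\quad\text{and}\quad\beta(I)=B(I).$$

The second term in (1) is needed. Let receivers 1 and 2 each want one message of type $\emptyset$. Let receiver 3 want two messages, of types $\{1\}$ and $\{2\}$, and let receiver 4 want one of type $\{1,2\}$. The graph contains an undirected five-cycle and has $\mathsf{MAIS}=2$, while $j=3$ and $S=\{1,2\}$ give $5/2$.

If requests overlap, we form a unicast instance $I^{\rm u}$ on the same receivers. Replace each message $x$ by one message $x_j$ for every receiver $j$ that wants $x$. The message $x_j$ is wanted by $j$, has type $T(x)$, and is known by all remaining receivers.

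**Corollary 1.** *Every instance $I$ with four receivers, unicast or not, satisfies $\beta(I)=B(I^{\rm u})$.*

Theorem 1(b) leaves the five-vertex theorem of [1] intact, but shows that its five receivers must be counted after splitting. The gain we prove is one bit at finite length. We do not decide whether nonlinear codes can improve the broadcast rate with five receivers.

## II. Proof of Theorems 1 and 2

We first describe linear codes by subspaces. A *solution* over a field $F$ consists of a finite-dimensional space $V$, subspaces $L_1,\dots,L_n$, and vectors $a_x\in V$ such that

- $a_x\in L_{T(x)}$ for each $x$, where $L_T=\bigcap_{j\in T}L_j$ and $L_\emptyset=V$;
- for each $j$, the vectors $a_x$ with $x\in\mathcal W_j$ are linearly independent modulo $L_j$.

Given a solution, the sender transmits $\sum_x x\,a_x$. Receiver $j$ subtracts the terms it knows and decodes modulo $L_j$. Conversely, a linear code gives a solution with $L_j=\operatorname{span}\{a_x:x\in\mathcal U_j\}$. So linear codes of length $\ell$ correspond to solutions of dimension $\ell$.

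For lower bounds, call $f:2^{\mathcal X}\to\mathbb R$ *admissible* if it is nondecreasing and submodular, $f(\emptyset)=0$, $f(\{x\})\le1$ for all $x$, and
$$f(\mathcal U_j\cup\mathcal W_j)\ge f(\mathcal U_j)+|\mathcal W_j|\quad\text{for all }j.$$
Let $\rho(I)$ be the least value of $f(\mathcal X)$ over admissible $f$. If $Y$ is the codeword of a code for $tI$ with independent uniform messages, then
$$f(A)=\tfrac1t H(Y\mid\text{the messages outside }A)$$
is admissible. Hence $\rho(I)\le\beta(I)\le\ell^*(I)$. This is the bound of [4], [8].

**Lemma 1.** *An admissible $f$ satisfies $f(A)\ge f(A\cap\mathcal U_j)+|A\cap\mathcal W_j|$ for all $A$ and $j$. In a unicast instance, $f(A)=|A|$ whenever $A$ induces an acyclic subgraph.*

*Proof:* Adding one message raises $f$ by at most one. Therefore $f(\mathcal U_j\cup W)\ge f(\mathcal U_j)+|W|$ for every $W\subseteq\mathcal W_j$. By submodularity, this remains true with $A\cap\mathcal U_j$ in place of $\mathcal U_j$. Taking $W=A\cap\mathcal W_j$ gives the first claim.

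A nonempty acyclic $A$ has a sink. If $j$ wants that message, then $A\subseteq\mathcal U_j\cup\mathcal W_j$. The second claim follows by induction. ∎

**Lemma 2.** *If one reduction takes a unicast instance $I$ to $I'$, then $\rho(I)\ge\rho(I')+1$ and $\mathsf{minrank}(I)\le\mathsf{minrank}(I')+1$.*

*Proof:* Let $Z$ be the deleted set. Sending the sum of the messages in $Z$ proves the second inequality.

For the first, let $f$ be admissible for $I$, and define
$$f'(A)=\min\{f(A),\,f(A\cup Z)-1\},\qquad A\subseteq\mathcal X\setminus Z.$$
Lemma 1 gives $f(Z)\ge1$, so $f'(\emptyset)=0$. Also, $f'$ is nondecreasing, $f'(\{x\})\le 1$, and $f'(\mathcal X\setminus Z)\le f(\mathcal X)-1$. Submodularity for $A,A'$ is immediate if the same term attains both minima. Otherwise it follows from
$$f(A)+f(A'\cup Z)-1\ge f(A\cap A')+f(A\cup A'\cup Z)-1.$$

It remains to check the decoding condition. If $j$ wants nothing in $Z$, then $Z\subseteq\mathcal U_j$. By Lemma 1, adding $\mathcal W_j$ to $\mathcal U_j\setminus Z$ raises both terms of the minimum by at least $|\mathcal W_j|$. If $j$ wants a message in $Z$, then $Z\cap\mathcal U_j=\emptyset$. At $A=\mathcal U_j\cup(\mathcal W_j\setminus Z)$, both terms are at least $f(\mathcal U_j)+|\mathcal W_j|-1$. Thus $f'$ is admissible for $I'$. ∎

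The main work lies in the next two propositions, proved in Sections III and IV.

**Proposition 1.** *If $I$ is a reduced unicast instance with four receivers, then $\rho(I)\ge B(I)$ and $\mathsf{minrank}(I)\le\lceil B(I)\rceil$.*

**Proposition 2.** *There is a unicast instance $J$ with five receivers and 32 messages such that*

*(a) $\mathsf{minrank}((18h+1)J)\ge215h+13$ for every integer $h\ge0$;*

*(b) $\ell^*((18h+1)J)\le215h+12$ for $h=14$ and for all sufficiently large $h$.*

By Lemma 2 and Proposition 1, every four-receiver unicast instance satisfies
$$B(I)\le\rho(I)\le\beta(I)\le\ell^*(I)\le\mathsf{minrank}(I)\le\lceil B(I)\rceil .$$
This determines the integer $\ell^*(I)$. All quantities in (1) are multiplied by $t$ on passing to $tI$, and $6B(I)$ is an integer. So $\ell^*(6I)=6B(I)$, and $\beta(I)=B(I)$. This proves Theorems 2 and 1(a). Theorem 1(b) is Proposition 2 with $h=14$. ∎

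*Proof of Corollary 1:* If $f$ is admissible for $I$, then $A\mapsto f(\{x:x_j\in A\text{ for some }j\})$ is admissible for $I^{\rm u}$. Hence $\beta(I)\ge\rho(I^{\rm u})\ge B(I^{\rm u})$.

For the reverse inequality, we use the polynomial argument of [15]. Take a binary solution of dimension $6B(I^{\rm u})$ for $(6I)^{\rm u}=6I^{\rm u}$, and extend scalars to $\mathbb F_8$. For each message $x$ of $6I$, put
$$a_x=\sum_{j:\,x\in\mathcal W_j}\gamma_{x,j}\,a_{x_j}\in L_{T(x)}.$$
Receiver $j$ can decode when its own coefficients $\gamma_{x,j}$ equal one and all others equal zero. So some maximal minor of its wanted vectors modulo $L_j$ is a nonzero polynomial, of degree at most one in each coefficient.

The product of the four minors has degree at most four in each variable, so it is nonzero at some point over $\mathbb F_8$. The resulting code is a code of $18B(I^{\rm u})$ bits for $18I$. ∎

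## III. Proof of Proposition 1: Linear Codes are Optimal for Reduced Four-Receiver Instances

### A. Three Categories of Messages

In a reduced instance, each type has size zero, one or two. Let $P$ be the set of messages with $|T(x)|=2$, that is, those known by exactly one receiver.

We regard each $x\in P$ as an *arc between receivers*, from the one that knows $x$ to the one that wants it. Parallel arcs may occur, but opposite arcs do not, since the instance is reduced. The set $P_i=P\cap\mathcal U_i$ consists of the $p_i$ arcs that avoid $i$, and $k_j$ is the number of arcs leaving $j$. Let $k_{ji}$ be the number of arcs from $j$ to $i$. A set of arcs with no directed cycle induces an acyclic subgraph of the side-information graph.

### B. Two Useful Lemmas

**Lemma 3.** *Let $f$ be admissible and put $\kappa(A)=|A|-f(A)$. Then $\kappa(P)\ge\sum_{i=1}^4\kappa(P_i)$.*

*Proof:* The function $\kappa$ is nonnegative, nondecreasing and supermodular. By Lemma 1, $\kappa(P_i)=0$ unless $P_i$ contains a directed triangle.

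At most two of the sets $P_i$ contain one. Otherwise, three directed triangles would pass through a common receiver. Every two of the three sides at that receiver would then consist of one entering and one leaving side, which is impossible.

So only two terms, say $\kappa(P_i)$ and $\kappa(P_{i'})$, can be nonzero. The arcs in $P_i\cap P_{i'}$ are parallel, so $\kappa(P_i\cap P_{i'})=0$. Hence $\kappa(P)\ge\kappa(P_i\cup P_{i'})\ge\kappa(P_i)+\kappa(P_{i'})$. ∎

Let $F$ be the algebraic closure of $\mathbb F_2$. We need the following consequence of the classification of Gelfand and Ponomarev [11]; see [12] for a proof over any field.

**Lemma 4** ([11], [12])**.** *Every finite-dimensional system $(V;L_1,\dots,L_4)$ of subspaces over $F$ is a direct sum of systems, each of one of two kinds:*

*(i) in some basis, every $L_j$ is spanned by vectors with coordinates in $\mathbb F_2$;*

*(ii) every two of the four subspaces are complementary.*

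Indeed, the only indecomposable normal forms containing a parameter consist of $F^m\oplus0$, $0\oplus F^m$, the diagonal, and the graph of a Jordan block with eigenvalue different from 0 and 1. These are of kind (ii). All other normal forms are of kind (i).

### C. Basic Ideas

Lemma 3 gives the lower bound. It also suggests the code: the only dependencies we impose on $P$ at the outset come from arc-disjoint directed triangles. Messages with $|T(x)|=1$ are then placed by Hall's theorem, and a generic projection gives a solution over $F$ of the required dimension. Finally, Lemma 4 converts it into a binary solution of the same dimension.

### D. The Lower Bound

Let $f$ be admissible. Lemma 1 gives $f(\mathcal X)\ge\mathsf{MAIS}(I)$.

Fix $j$ and $S$ as in (1), and put $A=P\cup\bigcup_{i\in S}\mathcal U_i$. Submodularity and $f(\mathcal U_i)\le f(\mathcal X)-w_i$ give
$$f(A)\le f(P)+\sum_{i\in S}\bigl(f(\mathcal X)-w_i-f(P_i)\bigr).$$
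There are $|P|-p_j-k_j$ arcs entering $j$. So Lemma 1 gives
$$f(A)\ge f(P_j)+|P|-p_j-k_j+\sum_{i\in S}c_{ji}.$$
Combining these inequalities,
$$|S|\,f(\mathcal X)\ge\sum_{i\in S}(w_i+p_i+c_{ji})-k_j+\Bigl(\kappa(P)-\sum_{i\in S\cup\{j\}}\kappa(P_i)\Bigr).$$
The last bracket is nonnegative by Lemma 3. Thus $\rho(I)\ge B(I)$.

### E. A Solution over $F$

Put
$$\ell=\lceil B(I)\rceil,\qquad e_i=w_i+p_i-\ell,\qquad \sigma_i=\max\{e_i,0\}.$$

For $i\ne j$, consider the set formed by $\mathcal W_i$, the $c_{ji}$ messages of type $\{i\}$ wanted by $j$, and the arcs of $P_i$ that do not leave $j$. Receiver $i$ knows none of these messages. Once $\mathcal W_i$ is removed, receiver $j$ knows none of the rest. Once the messages of $j$ are also removed, only parallel arcs remain. The set is therefore acyclic, and its size is at most $\ell$. This gives
$$e_i+c_{ji}\le k_j-k_{ji}.\tag{2}$$
From (1) and (2),
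$$\sum_{i\in S}(e_i+c_{ji})\le k_j\qquad\text{for every set }S\text{ of receivers with }j\notin S.\tag{3}$$

*1) Choosing triangles:* We claim that there are pairwise arc-disjoint directed triangles, exactly $\sigma_i$ of which lie in $P_i$ for each $i$.

Suppose that $\sigma_i>0$. By (2), each of the other three receivers has at least $\sigma_i$ outgoing arcs in $P_i$. As there are no opposite arcs, $P_i$ forms a directed triangle with at least $\sigma_i$ parallel arcs on each side.

A side belongs to only two of the sets $P_i$. Suppose that the side $j\to u$ is shared by $P_i$ and $P_{i'}$, with $\sigma_i,\sigma_{i'}>0$. Then both $i$ and $i'$ send arcs to $j$, so every arc leaving $j$ goes to $u$. By (3), $k_{ju}=k_j\ge\sigma_i+\sigma_{i'}$. Every side thus has enough arcs, and the claim follows.

*2) Defining the subspaces:* For each $i$, take a set $E_i$ of $\sigma_i-e_i$ new symbols. Form the vector space whose basis consists of $P$, the sets $E_i$, and the messages of type $\emptyset$. Let $V_0$ be its quotient by the relations stating that the three arcs of each chosen triangle sum to zero.

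Let $L_i\subseteq V_0$ be spanned by $P_i\cup E_i$. Then
$$\dim L_i\le p_i+(\sigma_i-e_i)-\sigma_i=\ell-w_i.\tag{4}$$
If $x\in P$ or $T(x)=\emptyset$, let $a_x$ be the image of $x$. It lies in $L_{T(x)}$.

*3) Placing the remaining messages:* Fix a receiver $j$. Let $O$ be the set of arcs that leave $j$ and belong to no chosen triangle, so that $|O|=k_j-\sum_{i\ne j}\sigma_i$.

Modulo $L_j$, each chosen triangle through $j$ identifies one leaving arc with one entering arc. Hence $V_0/L_j$ has a basis consisting of the arcs entering $j$, the messages of type $\emptyset$, the set $O$, and the sets $E_i$ with $i\ne j$.

The set $N_i=E_i\cup(O\cap P_i)$ lies in $L_i$. It suffices to assign elements of $N_i$ to the $c_{ji}$ messages of type $\{i\}$ wanted by $j$, for all $i\neq j$, without using any element twice. By Hall's theorem, we must check that
$$\Bigl|\bigcup_{i\in S}N_i\Bigr|\ge\sum_{i\in S}c_{ji}$$
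for every nonempty $S$ with $j\notin S$. There are two cases.

- Suppose that $O\subseteq\bigcup_{i\in S}P_i$. Then the left side equals
$$k_j-\sum_{i\in S}e_i-\sum_{i\notin S\cup\{j\}}\sigma_i.$$
The condition follows from (3), applied to $S\cup\{i\ne j:e_i>0\}$.
- Otherwise, $S=\{i\}$ and there is an arc $j\to i$. Every chosen triangle through both $j$ and $i$ then leaves $j$ towards $i$. Hence $|O\cap P_i|=k_j-k_{ji}-\sigma_i$, and $|N_i|=k_j-k_{ji}-e_i$. The condition follows from (2).

Doing this for each $j$ gives a solution in $V_0$.

*4) Projecting:* By (4), each of the four spaces $L_j+\operatorname{span}\{a_x:x\in\mathcal W_j\}$ has dimension at most $\ell$. Since $F$ is infinite, some linear map $V_0\to F^\ell$ is injective on all four. Applying it gives a solution of dimension $\ell$.

### F. A Binary Solution

Decompose this solution by Lemma 4. Each $L_T$ is the direct sum of the corresponding intersections in the summands. Choose a basis of $L_T$ summand by summand, using vectors with coordinates in $\mathbb F_2$ in the summands of kind (i).

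For each $j$, the exterior product of the vectors $a_x$, $x\in\mathcal W_j$, is nonzero modulo $L_j$. Expand every $a_x$ in the chosen basis of $L_{T(x)}$. Some term of the expanded product is nonzero. So we may replace every $a_x$ by a single basis vector and still have a solution. The choices for different receivers do not conflict, because the instance is unicast.

Each message now belongs to one summand. A summand of kind (i) already gives a binary solution for its messages.

Consider a summand of kind (ii). It has dimension $2m$ for some $m$, and each of its four subspaces has dimension $m$. Each receiver therefore wants at most $m$ of its messages. All of them have $|T(x)|\le1$, since the subspaces meet pairwise in zero. Split these messages into $m$ groups, with at most one message per receiver in each group.

For one group, join receiver $j$ to receiver $i$ if the message of $j$ has type $\{i\}$. This graph has four vertices and at most four edges, so it has a proper colouring $j\mapsto v_j$ by the three nonzero vectors of $\mathbb F_2^2$. Put $L_j=\operatorname{span}\{v_j\}$. Give a message of type $\{i\}$ the vector $v_i$, and give a message of type $\emptyset$ wanted by $j$ any vector outside $L_j$. This serves the group with two bits.

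Every summand is thus replaced by a binary solution of the same dimension. Their direct sum shows that $\mathsf{minrank}(I)\le\ell$. ∎

## IV. Proof of Proposition 2: Linear Codes Can Be Suboptimal with Five Receivers

### A. The Instance

We write sets of receivers as strings, so that $24$ means $\{2,4\}$. The following table defines $J$. Each message is known by all receivers other than the one that wants it and those in its type.

| Receiver | Types of its wanted messages | Total |
|---|---|---|
| 1 | 2, 3, 24, 25, 34, 35 | 6 |
| 2 | ∅, 1, 4, 13, 15, 345 | 6 |
| 3 | ∅, ∅, 5, 5, 12, 245 | 6 |
| 4 | ∅, ∅, 3, 3, 3, 12, 125, 135 | 8 |
| 5 | ∅, 1, 2, 14, 23, 123 | 6 |

### B. Basic Ideas

A linear code for $(18h+1)J$ of length $215h+12$ would force $\dim(L_1\cap L_2)$ to lie strictly between two consecutive integers. On the other hand, $18J$ has a linear code of length 215 over every large field. We run that code over a prime field whose symbols carry slightly more than $h+\frac1{18}$ bits.

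### C. The Bound for Linear Codes

Take a solution of dimension $\ell$ for $sJ$, and put $m_T=\dim L_T$. For $j\notin T$, the image of $L_T$ in $V/L_j$ has dimension
$$\Delta_j(T)=m_T-m_{T\cup\{j\}}.$$
This gives two kinds of inequalities.

- $[j;T]$: the number of messages wanted by $j$ whose type contains $T$ is at most $\Delta_j(T)$.
- $[j;T,T']$: the number of messages wanted by $j$ whose type contains $T$ or contains $T'$ is at most $\Delta_j(T)+\Delta_j(T')-\Delta_j(T\cup T')$.

The second holds because the images of $L_T$ and $L_{T'}$ both contain the image of $L_{T\cup T'}$.

*1) An upper bound on $m_{12}$:* The table gives
$$\begin{array}{lrl}
{[1;2,3]}& m_2-m_{12}+m_3-m_{13}-m_{23}+m_{123}&\ge6s\\
{[2;1,4]}& m_1-m_{12}+m_4-m_{24}-m_{14}+m_{124}&\ge5s\\
{[5;1,2]}& m_1-m_{15}+m_2-m_{25}-m_{12}+m_{125}&\ge5s\\
{[1;24,25]}& m_{24}-m_{124}+m_{25}-m_{125}-m_{245}+m_{1245}&\ge2s\\
{[2;13,15]}& m_{13}-m_{123}+m_{15}-m_{125}-m_{135}+m_{1235}&\ge2s\\
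{[5;23]}& m_{23}-m_{235}&\ge2s\\
{[5;14]}& m_{14}-m_{145}&\ge s\\
{[4;125]}& m_{125}-m_{1245}&\ge s\\
{[3;245]}& m_{245}-m_{2345}&\ge s\\
{[4;135]}& m_{135}-m_{1345}&\ge s.
\end{array}$$
Their sum is
$$2m_1+2m_2+m_3+m_4-3m_{12}\ge26s+(m_{235}-m_{1235})+m_{145}+m_{2345}+m_{1345}.$$
The right side is at least $26s$. By $[j;\emptyset]$, we have $m_4\le\ell-8s$ and $m_j\le\ell-6s$ for $j\ne4$. Therefore
$$3m_{12}\le6\ell-64s.\tag{5}$$

*2) A lower bound on $m_{12}$:* The table also gives
$$\begin{array}{lrl}
{[4;3,12]}& m_3-m_{34}+m_{12}-m_{124}-m_{123}+m_{1234}&\ge6s\\
{[3;5,12]}& m_5-m_{35}+m_{12}-m_{123}-m_{125}+m_{1235}&\ge4s\\
{[1;34,35]}& m_{34}-m_{134}+m_{35}-m_{135}-m_{345}+m_{1345}&\ge2s\\
2\times[5;123]& 2m_{123}-2m_{1235}&\ge2s\\
{[4;125]}& m_{125}-m_{1245}&\ge s\\
{[4;135]}& m_{135}-m_{1345}&\ge s\\
{[2;345]}& m_{345}-m_{2345}&\ge s.
\end{array}$$
Their sum is
$$m_3+m_5+2m_{12}\ge17s+(m_{124}-m_{1234})+m_{134}+m_{1235}+m_{1245}+m_{2345}.$$
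The right side is at least $17s$, so
$$2m_{12}\ge29s-2\ell.\tag{6}$$

For $s=18h+1$ and $\ell\le215h+12$, inequalities (5) and (6) give
$$46h+\tfrac52\le m_{12}\le46h+\tfrac83.$$
No integer lies in this interval. This proves Proposition 2(a).

### D. A Code for $18J$ over a Large Field

Let $q\ge255$ be a prime. Following the scheme of [10], choose 255 vectors in $\mathbb F_q^{215}$ such that any 215 are independent. Vandermonde vectors will do. Label them by sets of receivers as follows.

| Label | ∅ | 1 | 2 | 3 | 4 | 5 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|---|---|---|---|---|
| Vectors | 36 | 7 | 7 | 11 | 2 | 2 | 10 | 6 | 18 | 12 |

| Label | 23 | 24 | 25 | 34 | 35 | 123 | 125 | 135 | 245 | 345 |
|---|---|---|---|---|---|---|---|---|---|---|
| Vectors | 18 | 6 | 12 | 9 | 9 | 18 | 18 | 18 | 18 | 18 |

Let $L_j$ be spanned by the vectors whose label contains $j$. There are 71 such vectors for $j=4$, and 107 for every other $j$.

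The next table assigns vectors to the messages of $18J$. Bold entries are message types, and $d\,[T]$ means $d$ vectors with label $T$.

| Receiver | Assignment |
|---|---|
| 1 | **2**: 7[2], 11[23]; **3**: 11[3], 7[23]; **24**: 6[24], 12[245]; **25**: 12[25], 6[245]; **34**: 9[34], 9[345]; **35**: 9[35], 9[345] |
| 2 | **∅**: 18[∅]; **1**: 7[1], 11[14]; **4**: 2[4], 7[14], 9[34]; **13**: 6[13], 12[135]; **15**: 12[15], 6[135]; **345**: 18[345] |
| 3 | **∅**: 36[∅]; **5**: 2[5], 12[15], 12[25], 10[125]; **12**: 10[12], 8[125]; **245**: 18[245] |
| 4 | **∅**: 36[∅]; **3**: 11[3], 6[13], 18[23], 9[35], 10[123]; **12**: 10[12], 8[123]; **125**: 18[125]; **135**: 18[135] |
| 5 | **∅**: 18[∅]; **1**: 7[1], 5[12], 6[13]; **2**: 7[2], 5[12], 6[24]; **14**: 18[14]; **23**: 18[23]; **123**: 18[123] |

Every label contains the type of the message to which it is assigned, so $a_x\in L_{T(x)}$. In row $j$, no label contains $j$, and no label is used more often than it is available. We may therefore give the messages of each receiver distinct vectors.

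Receiver 4 wants 144 messages, and each other receiver wants 108. Since
$$71+144=107+108=215,$$
the wanted vectors of each receiver $j$ are independent modulo $L_j$. We have a solution of dimension 215 for $18J$ over $\mathbb F_q$.

### E. The Nonlinear Binary Code

Let $s=18h+1$, and suppose that a prime $q\ge255$ satisfies
$$2^{1/18}\le q/2^h\le2^{12/215}.\tag{7}$$
Equivalently, $q^{18}\ge2^s$ and $q^{215}\le2^{215h+12}$.

The messages of $sJ$ form 32 blocks of $s$ bits. The sender maps each block into $\mathbb F_q^{18}$ by a fixed injection and applies the code of Section IV-D. It transmits the index of the resulting codeword in $215h+12$ bits. Each receiver applies the injection to the blocks it knows, decodes over $\mathbb F_q$, and inverts the injection on the blocks it wants.

Since $\frac{12}{215}>\frac1{18}$, the prime number theorem provides a prime satisfying (7) for all sufficiently large $h$. For $h=14$, the prime $q=17029$ works, because
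$$2^{1/18}<1.0393<\frac{17029}{16384}<1.0394<2^{12/215}.$$
This proves Proposition 2(b). ∎
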